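# Virtual Nonholonomic Constraints: When Linear Constraints Approximate Nonlinear Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** A virtual nonholonomic constraint is a relation between positions and velocities that feedback keeps invariant. Linear constraints have a simple geometric theory, but those used in robotics are often nonlinear. We show that, under two conditions, linear constraints approximate the dynamics of every nonlinear constraint that prescribes the actuated velocities of a controlled Lagrangian system. First, at each configuration the unactuated momentum must stay in an open half-space. Second, the potential force must satisfy a rank condition that makes the speed observable from the path. On any compact set of such states, the closed-loop system of a suitable linear constraint is smoothly conjugate to an arbitrarily small perturbation, in any $C^\nu$ norm, of the nonlinear closed-loop system. Its motions also satisfy the nonlinear relation up to an arbitrarily small mean square error. In particular, exponentially stable limit cycles are recovered up to a small perturbation, together with any compact part of their basins. For analytic systems and regions with convex fibers, both conditions are necessary.

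## 1. Introduction

In the method of virtual constraints, one chooses a relation among the variables of a mechanical system and lets the actuators enforce it. The motion that remains is determined by the relation, so control design becomes the choice of a geometric object. Relations among configuration variables are a standard tool in legged locomotion [1].

Griffin and Grizzle [2] introduced velocity-dependent relations for walking robots. Such relations can stabilize gaits that holonomic designs cannot [3], regulate the energy of an acrobot [4] and control foot slip [5]. The relations in these works are affine or nonlinear in the velocities.

Anahory Simoes, Stratoglou, Bloch and Colombo [6] developed a geometric theory for the linear case. There a constraint is a distribution transversal to the inputs, and the closed-loop system is the mechanical system of an induced connection. They proposed using such constraints to produce stable motions, and they singled out nonlinear constraints as the next object of study. Existence and uniqueness of the control were later extended to nonlinear constraints [7], and linear constraints were made attractive in [8]. These results explain how to enforce a given constraint. They leave open which dynamics the linear class can produce, and how much is lost by restricting to it.

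One would expect the loss to be large. At each configuration, a linear constraint is a single matrix, while a nonlinear one is an arbitrary function of the unactuated momentum. We prove that the linear class is nevertheless dense, on compact sets and up to smooth changes of variables uniformly close to the identity (Theorem 1). The result concerns controlled Lagrangian systems and has two hypotheses. The region must be *one-way*, meaning that no convex combination of its unactuated momenta at one configuration vanishes. It must also contain no *blind* state, at which the speed has no effect on the path to any order. The approximating distribution lives on the original configuration manifold and uses no clock and no controller state.

For analytic systems and regions with convex fibers, both hypotheses are necessary (Theorem 2). With one degree of underactuation every state is blind, so nonlinear constraints are strictly more expressive there. With two or more degrees, an analytic accessible system on a connected manifold has no blind states, unless its potential force is fully actuated (Corollary 2).

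Section 2 recalls virtual nonholonomic constraints. Section 3 states the results, gives examples and proves necessity. The proof of Theorem 1 occupies the next three sections. Section 4 arranges constraints by order, with the linear ones at order zero. Section 5 develops an averaging construction, and Section 6 uses it to lower the order by one. Section 7 concludes.

## 2. Virtual nonholonomic constraints

Let $Q$ be a smooth manifold of dimension $n$, with Riemannian metric $\mathcal G$ and potential $V$. Let $Y^1,\dots,Y^m$, with $1\le m<n$, be pointwise independent vector fields. They span the *input distribution* $\mathcal F$. We consider the controlled Lagrangian system
$$\nabla^{\mathcal G}_{\dot q}\dot q+\operatorname{grad}V(q)=u_aY^a(q),\qquad u\in\mathbb R^m. \tag{1}$$

Let $M=\mathcal F^\perp$ and let $\pi:TQ\to M$ be the orthogonal projection. Every velocity is uniquely of the form $\xi+w_aY^a$, with $\xi\in M_q$ and $w\in\mathbb R^m$. The metric identifies $\xi$ with the unactuated momentum. We call $x=(q,\xi)\in M$ a *state* and write $\lambda x=(q,\lambda\xi)$. In a local frame of $M$, equation (1) becomes
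$$\dot q=\xi+w_aY^a,\qquad \dot\xi=H_q(\xi,w)-\pi(\operatorname{grad}V),\qquad \dot w=u+E(q,\xi,w), \tag{2}$$
where $H_q$ is a quadratic form in $(\xi,w)$. We write the first two equations as $\dot x=f(x,w)=f_w(x)$.

**Definition 1.** A *constraint* over an open set $\mathcal O\subset M$ is a smooth map $k:\mathcal O\to\mathbb R^m$, identified with the submanifold $\{w=k(x)\}$ of $TQ$. It is *linear* if $\mathcal O=M$ and $k$ is linear on each fiber. It is *homogeneous* if $\lambda\mathcal O=\mathcal O$ and $k(\lambda x)=\lambda k(x)$ for all $\lambda>0$.

By the last equation in (2), exactly one control keeps this submanifold invariant. The closed-loop system on it is
$$X_k(x)=f(x,k(x)).$$
Linear constraints are exactly the distributions transversal to $\mathcal F$ studied in [6]. A nonlinear constraint transversal to the inputs, as in [7], is locally of the form above by the implicit function theorem.

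## 3. Limits of linear constraints

Distances and $C^\nu$ norms on $M$ refer to a fixed auxiliary Riemannian metric.

**Definition 2.** A constraint $k$ over $\mathcal O$ is a *limit of linear constraints* if the following holds. For every compact $\Omega\subset\mathcal O$, every $\nu\in\mathbb N$ and every $\varepsilon>0$, there are a linear constraint $\ell$ and a compactly supported diffeomorphism $\psi$ of $M$, moving each point by less than $\varepsilon$, such that:

(a) $\|\psi^*X_\ell-X_k\|_{C^\nu(\Omega)}<\varepsilon$;

(b) every integral curve $x:[0,T]\to\Omega$ of $X_\ell$ satisfies
$$\int_0^T|\ell(x(t))-k(x(t))|^2\,dt\le\varepsilon(1+T).$$

By (a) and Gronwall's inequality, each integral curve of $X_k$ is, on compact time intervals, a uniform limit of integral curves of the fields $X_\ell$ with the same initial state. By (b), the actuated velocities converge in $L^2$.

**Definition 3.** A set $\mathcal O\subset M$ is *one-way* if, for every $q$, the convex hull of the fiber $\mathcal O_q$ does not contain $0$. Put
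$$\beta(q,\xi)=\xi\wedge\pi(\operatorname{grad}V(q)).$$
A state $x$ is *blind* if the components of $\beta$, and all their iterated derivatives along the fields $f_w$, $w\in\mathbb R^m$, vanish at $x$.

For example, a set on which one unactuated momentum is positive is one-way. A state with $\operatorname{grad}V(q)\notin\mathbb R\xi+\mathcal F_q$ and $\xi\neq0$ is not blind.

### 3.1 The approximation theorem

**Theorem 1.** *Consider system (1) and let $\mathcal O\subset M$ be open and one-way.*

*(i) Every homogeneous constraint over $\mathcal O$ is a limit of linear constraints.*

*(ii) If $\mathcal O$ contains no blind state, then every constraint over $\mathcal O$ is a limit of linear constraints.*

The proof is completed in Section 6. Because (a) controls derivatives, robust dynamical properties pass to the linear constraint.

**Corollary 1.** *Let $\mathcal O$ be open, one-way and free of blind states, and let $k$ be a constraint over $\mathcal O$. Suppose $X_k$ has an exponentially stable periodic orbit $\Gamma$, and let $\Omega$ be a compact subset of its basin. Then some linear constraint has an exponentially stable periodic orbit whose basin contains $\Omega$. This orbit, its period and its Floquet multipliers can be taken arbitrarily close to those of $\Gamma$.*

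*Proof.* Let $\Omega_1$ be a compact neighborhood of $\Omega\cup\Gamma$ in the basin. Its forward orbit has compact closure in $\mathcal O$. Let $\Omega_2\subset\mathcal O$ be a compact neighborhood of that closure.

In suitable coordinates, a return map of $\Gamma$ is a contraction of a ball into its interior. The orbits from $\Omega_1$ reach the interior of that ball in bounded time. Both facts survive $C^1$-small perturbations on $\Omega_2$. Hence $\psi^*X_\ell$ can be chosen to have an orbit as required, attracting $\Omega_1$. Its image under $\psi$ attracts $\psi(\Omega_1)$, which contains $\Omega$ for small $\varepsilon$. ∎

**Corollary 2.** *Let $Q$ be connected and let (1) be analytic, with $n-m\ge2$ and $\operatorname{grad}V(q)\notin\mathcal F_q$ for some $q$. Suppose (1) is accessible, in the sense that its drift and input fields are bracket generating on $TQ$. Then there are no blind states, and every constraint over a one-way open set is a limit of linear constraints.*

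*Proof.* The functions in Definition 3 generate an ideal of functions on $TQ$. Since $f$ is polynomial in $w$, the drift and input fields of (2) preserve this ideal. If $x$ is blind, the bracket condition then shows that $\beta\circ\pi$ vanishes to infinite order at the points above $x$. By analyticity $\beta\equiv0$, contrary to the hypotheses. Now apply Theorem 1. ∎

### 3.2 Relation with previous approximation results

Appell [9] obtained a particular nonlinear constraint from a limit of rolling mechanisms; see [10] for a discussion of that limit. His mechanism has additional configuration variables. In Theorem 1 the system (1) is fixed.

Chattering and rapidly oscillating inputs are classical ways to approximate trajectories [11, 12]. Oscillating constraints were used for stabilization in [13], where equations quadratic in the actuated velocities, like (2), play a central role. Those oscillations are functions of time. Ours are functions of $q$ alone, and one matrix must serve all velocities at $q$.

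The proof borrows several ideas. Lemma 2 is a form of classical one-frequency averaging [14]. Adding squares by successive corrugations goes back to Nash [15], and the word laminate comes from the theory of composites [16]. Blindness is the failure of an observability rank condition in the spirit of [17].

### 3.3 Examples

**Example 1.** A unit mass at $z\in\mathbb R^2$ is tied by a spring to an actuated mass at $y\in\mathbb R^2$, so that
$$L=\tfrac12|\dot z|^2+\tfrac12|\dot y|^2-\tfrac12|z-y|^2.$$
Here $\xi=\dot z$, $w=\dot y$ and $\ddot z=y-z$. We have $\beta=\dot z\wedge(z-y)$ and $f_w\beta=-\dot z\wedge w$, so no state with $\dot z\ne0$ is blind. The set $\mathcal O=\{z\wedge\dot z>0\}$ of counterclockwise states is one-way.

Write $z=e^{\varrho}(\cos\vartheta,\sin\vartheta)$. The functions $(\vartheta,\varrho,\dot\varrho,\ddot\varrho,\log\dot\vartheta,\ddot\vartheta/\dot\vartheta)$ identify $\mathcal O$ with $\mathbb S^1\times\mathbb R^5$. Since $z^{(3)}=w-\dot z$, the equations
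$$\Big(\frac d{dt}+1\Big)^3\varrho=0,\qquad \Big(\frac d{dt}+1\Big)^2\log\dot\vartheta=0$$
define a constraint over $\mathcal O$. Under it, the unit circle traversed at unit speed is exponentially stable and attracts all of $\mathcal O$. By Corollary 1, for every compact set of counterclockwise states, some linear constraint $\dot y=K(z,y)\dot z$ drives that whole set to one cycle close to this circle.

Such a distribution cannot be integrable. On a leaf, locally $y=h(z)$, the equation $\ddot z=h(z)-z$ preserves the volume $dz\,d\dot z$. Nor can an ideal nonholonomic constraint produce an attracting cycle, since it conserves energy. ⋄

**Example 2.** Consider a particle in $\mathbb R^3$ with vertical gravity and a vertical control force. Every state is blind. Still, by Theorem 1(i), Appell's relation $\dot q_3=(\dot q_1^2+\dot q_2^2)^{1/2}$ over $\{\dot q_1>0\}$ is a limit of linear constraints. ⋄

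### 3.4 Necessity of the hypotheses

**Theorem 2.** *Let (1) be analytic and let $\mathcal O\subset M$ be open with convex fibers. Every constraint over $\mathcal O$ is a limit of linear constraints if and only if $\mathcal O$ contains no state with $\xi=0$ and no blind state.*

*Proof.* Sufficiency is Theorem 1(ii). For necessity, let $k$ be a limit of linear constraints. We show that $k$ cannot be a nonzero constant if either condition fails.

Suppose $x=(q,0)\in\mathcal O$. The closed-loop system of a linear constraint is reversible, so its motion from $x$ satisfies $q(t)=q(-t)$. The same holds in the limit, and hence $k(x)=0$.

Suppose now that $x\in\mathcal O$ is blind, with $\xi\neq0$. The set of blind states is closed. By analyticity it is invariant under each $f_w$. It is therefore invariant under piecewise constant inputs $w(t)$, and then under continuous ones. So the motion $q(t)$ from $x$ under any linear constraint satisfies
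$$\operatorname{grad}V(q(t))\equiv a(t)\dot q(t)\pmod{\mathcal F}$$
for some function $a$, as long as $\xi(t)\ne0$. Substitution in (1) shows that the motion from $\lambda x$ is $q\circ\vartheta$, where
$$\ddot\vartheta=a(\vartheta)(\dot\vartheta^2-1),\qquad\vartheta(0)=0,\quad\dot\vartheta(0)=\lambda.$$

Fix $\lambda$ near $1$. Choose $T$ so that the motion $q_*$ of $X_k$ from $x$ is embedded on $[-T,T]$ and has $\xi\ne0$ there. For a short time, uniform along an approximating sequence, the motion from $\lambda x$ cannot reach $q(\pm T)$. It thus stays on the arc $q([-T,T])$. In the limit, the motion of $X_k$ from $\lambda x$ stays for a short time on $q_*([-T,T])$. The two initial velocities are then parallel, which gives $k(\lambda x)=\lambda k(x)$. ∎

## 4. Constraints of finite order

Fix a one-form $\sigma$ that vanishes on $\mathcal F$, and regard it as a function on $M$. Put $M_+=\{\sigma>0\}$ and $S=\{\sigma=1\}$. We identify functions on $S$ with functions of degree zero on $M_+$. Embed $Q$ as a closed submanifold of some $\mathbb R^N$, so that $q,\xi\in\mathbb R^N$.

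For $c$ in the finite set $C=\{0,1,2\}^m$, define on $M_+$
$$Z_c(x)=\sigma(x)^{-1}f(x,c\,\sigma(x)).$$
Since $f$ has degree at most two in $w$, the $Z_c$ and the $f_w$ span the same module over $C^\infty(M_+)$. Define maps into Euclidean spaces by
$$\tau_0(x)=q,\qquad \tau_{j+1}=\big(\tau_j,(Z_c\tau_j)_{c\in C}\big).$$
A *function of $\tau_j$* is the composition of $\tau_j$ with a smooth function on its target.

**Definition 4.** A constraint over $M_+$ has *order $j$* if $k(x)=K(\tau_j(x))\,\xi$ for a smooth function $K$ with values in the $m\times N$ matrices.

Constraints of order $0$ are restrictions of linear constraints. Since $Z_0\tau_0=\xi/\sigma$, every smooth function on $S$ is a function of $\tau_1$. Hence a homogeneous constraint agrees, near any compact subset of its domain in $M_+$, with a constraint of order $1$.

**Lemma 1.** *Let $\Omega\subset M_+$ be compact and free of blind states. Every constraint defined near $\Omega$ agrees near $\Omega$ with a constraint of finite order.*

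*Proof.* Put $\rho=\sigma^{-2}$ and $F=-\pi(\operatorname{grad}V)$. By homogeneity of the terms in (2), for $h\in C^\infty(S)$ we have
$$Z_ch=A_ch+\rho\,Wh.$$
Here $A_c$ and $W$ are vector fields on $S$. The field $W=F-\sigma(F)\xi$ is tangent to the fibers, and we denote its components by $W^i$. On $S$ we have $\beta=-\xi\wedge W$ and $W=-\iota_\sigma\beta$. So the $W^i$ generate the same ideal as the components of $\beta$.

Let $J_l\subset C^\infty(M_+)$ be the ideal generated by the derivatives of the $W^i$ of order at most $l$ along the $A_c$, and put $J_{-1}=0$. Since $Wh\in J_0$, induction gives $Z_cJ_{l-1}\subset J_l$ and
$$Z_{c_1}\cdots Z_{c_l}W^i\equiv A_{c_1}\cdots A_{c_l}W^i\pmod{J_{l-1}}.$$
Thus $x$ is blind exactly when every $J_l$ vanishes at $x$.

Given $x\in\Omega$, take the least $l$ for which some $h=A_{c_1}\cdots A_{c_l}W^i$ is nonzero at $x$. Then $J_{l-1}$ vanishes on the whole ray through $x$. By the Leibniz rule,
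$$\phi:=Z_{c_1}\cdots Z_{c_l}(\rho W^i)=h(x)\,\rho\quad\text{on that ray}.$$
Now $\rho W^i=Z_0(\xi^i/\sigma)-A_0(\xi^i/\sigma)$ is a function of $\tau_2$, so $\phi$ is a function of $\tau_{l+2}$. On nearby rays, $\partial\phi/\partial\rho\ne0$ for $\rho$ in a compact interval containing $\rho(\Omega)$.

The map $\tau_1$ determines the ray. By compactness, some $\tau_j$ is therefore injective and immersive on $\Omega$, so it embeds a neighborhood of $\Omega$. Hence $k/\sigma$ agrees near $\Omega$ with a function of $\tau_j$. ∎

## 5. Averaging and laminates

Fix a constraint $k_*$ of finite order, which will be the one approximated. To keep track of time and of the error in Definition 2(b), we append to $f$ the two equations
$$\dot t=1,\qquad \dot e=|w-k_*(x)|^2. \tag{3}$$
From now on, *fields* are vector fields in the variables $(x,t,e)$ that are invariant under translations of $(t,e)$. Diffeomorphisms commute with these translations. Domains and supports refer to $x$ only. Convergence on a compact set means uniform convergence there of all derivatives, for objects defined near that set.

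A field $X$ is *approximable* on an open set $\mathcal O$ by a class of fields if the following holds. For all compact $\Omega\subset\mathcal O$, all $\nu$ and all $\varepsilon>0$, there are a field $X'$ in the class and a diffeomorphism $\Psi$, compactly supported in $\mathcal O$ and $\varepsilon$-close to the identity, with
$$\|\Psi^*X'-X\|_{C^\nu(\Omega)}<\varepsilon.$$
This relation is transitive. Once $\Psi$ and $X'$ are fixed, one approximates $X'$ finely enough on $\Psi(\Omega)$ and composes the diffeomorphisms.

### 5.1 Averaging over one phase

Let $X_\theta$, $\theta\in\mathbb T=\mathbb R/\mathbb Z$, be a smooth family of fields. A function $\zeta(x)$ is a *phase* for this family if at each point one of the following holds:

- $X_\theta\zeta>0$ for all $\theta$;
- $X_\theta$ is independent of $\theta$ near that point.

The *average* is $X_\theta$ in the second case, and in the first case it is
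$$\overline X=\Big(\int_{\mathbb T}\frac{d\theta}{X_\theta\zeta}\Big)^{-1}\int_{\mathbb T}\frac{X_\theta}{X_\theta\zeta}\,d\theta. \tag{4}$$
The two definitions agree where both apply, so $\overline X$ is smooth.

**Lemma 2.** *If $\zeta$ is a phase on $\mathcal O$, then $\overline X$ is approximable on $\mathcal O$ by the fields $X^\delta(x)=X_{\zeta(x)/\delta}(x)$, $\delta>0$.*

*Proof.* Use the product metric in $(x,t,e)$ and omit $(t,e)$ from the notation. We look for
$$\Phi(x)=\exp_x\Big(\delta\sum_{i=0}^{\nu}\delta^iv_i\big(x,\zeta(x)/\delta\big)\Big),\qquad G=\sum_{i=0}^{\nu}\delta^iG_i(x),$$
such that $T\Phi\circ X^\delta-G\circ\Phi$ is $\delta^{\nu+1}$ times a smooth function of $(x,\theta,\delta)$, evaluated at $\theta=\zeta/\delta$.

On functions of $(x,\theta)$, the field $X^\delta$ acts as $X_\theta+\delta^{-1}(X_\theta\zeta)\partial_\theta$. Parallel transport the difference back to $x$ and expand in $\delta$. The coefficient of $\delta^i$ vanishes when
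$$(X_\theta\zeta)\,\partial_\theta v_i=G_i(x)+R_i(x,\theta),$$
where $R_0=-X_\theta$ and $R_i$ depends only on terms of lower index.

Where $X_\theta\zeta>0$ for all $\theta$, choose $G_i$ so that $(G_i+R_i)/(X_\theta\zeta)$ has mean zero, and integrate from $\theta=0$ to obtain $v_i$. Where the family is locally independent of $\theta$, take all $v_i=0$, $G_0=X_\theta$ and $G_i=0$ for $i>0$. These choices agree on overlaps, and $G_0=\overline X$.

Multiply the $v_i$ by a cutoff $\chi(x)\in[0,1]$ that has compact support in $\mathcal O$ and equals $1$ near $\Omega$. In coordinates,
$$D\Phi=I+\chi\,\partial_\theta v_0\otimes d\zeta+O(\delta).$$
The leading term has determinant $1-\chi+\chi\,\overline X\zeta/X_\theta\zeta>0$ in the first case, and $1$ in the second. For small $\delta$, the map $\Phi$ is thus a local diffeomorphism with uniformly bounded $(D\Phi)^{-1}$. It is proper and homotopic to the identity, so it is a one-sheeted covering.

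The derivatives of order $i\ge1$ of $\Phi$, and hence those of $\Psi=\Phi^{-1}$, are $O(\delta^{1-i})$. By the chain rule, $\Psi^*X^\delta-G=O(\delta)$ in $C^\nu(\Omega)$. Finally $G\to\overline X$, and $\Psi$ is $O(\delta)$-close to the identity. ∎

### 5.2 Laminates

Fix $j\ge0$ and write $\tau=\tau_j$. Let $\Sigma\subset M_+$ be compact, and let $p$ be an optional parameter in a compact manifold.

**Definition 5.** Take a smooth matrix $K(\tau,p,\theta_1,\dots,\theta_l)$, with $\theta_i\in\mathbb T$, and functions $\zeta_1,\dots,\zeta_l$ of $\tau$. Start from the family $f(x,K\xi)$. Average it over $\theta_l$ with phase $\zeta_l$, then over $\theta_{l-1}$ with phase $\zeta_{l-1}$, and so on. At each step the phase condition must hold for $x\in\Sigma$, where "point" now means the state together with $p$ and the remaining angles. The resulting family is a *laminate* on $\Sigma$.

At each state, a laminate is a convex average of the vectors $f(x,K\xi)$. Averaging is pointwise in $x$. We may therefore replace a parameter by a smooth function of $\tau$ and of new parameters, and the result is again a laminate.

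**Lemma 3.** *A laminate on $\Sigma$ without parameter is approximable on the interior of $\Sigma$ by the fields $X_k$ with $k$ of order $j$.*

*Proof.* For $l=0$ it is such a field. For $l>0$ it is the average of a laminate with parameter $\theta_1$. By Lemma 2, it is approximable by the fields obtained by substituting $\theta_1=\zeta_1/\delta$. These are laminates with $l-1$ angles, so induction and transitivity apply. ∎

## 6. Lowering the order of a constraint

This section proves the following result.

**Proposition 1.** *If $k$ has order $j+1$, then $X_k$ is approximable on $M_+$ by the closed-loop fields of constraints of order $j$.*

The idea is to insert very thin layers in which the constraint is almost tangent to the layer. The time a motion spends in a layer is inversely proportional to its small crossing rate. A small dependence of that rate on the state therefore has an effect of order one on the averaged field. Lemma 5 produces the required rates, and Lemma 6 uses them to choose how long each motion spends in each kind of layer.

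### 6.1 Local foliations and mixtures

Fix $k$ and a compact set $\Sigma\subset M_+$. Choose an open cube $A\subset\mathbb R^m$ containing $C$ and $(k/\sigma)(\Sigma)$. Choose $R$ larger than $|c|\sigma(x)$ for all $c\in\overline A$ and $x\in\Sigma$. A laminate is *bounded* if $|K\xi|\le R$ on the compact set where it is considered.

Let $q_0$ lie in the projection of $\Sigma$. Choose functions $s$ and $y=(y^1,\dots,y^m)$ on $Q$ such that, at $q_0$,
$$ds=\sigma,\qquad dy(\xi+w_aY^a)=w.$$
At $q_0$, the distribution $dy=c\,ds$ is given by $w=c\sigma$. For $U\subset Q$, let $\Sigma_U$ be the part of $\Sigma$ over $U$. By compactness, $q_0$ has a compact neighborhood $U$ with the following properties.

1. For $c\in\overline A$, the distribution $dy=c\,ds$ has the form $w=K_c(q)\xi$ near $U$, and $|K_c\xi|<R$ on $\Sigma_U$.
2. We have $ds(\xi+w_aY^a)>0$ for $x\in\Sigma_U$ and $|w|\le R$.
3. On $\Sigma_U$, the slopes $dy/ds$ of $X_k$ and of the $Z_c$ lie in $A$.

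Extend $K_c(q)$ smoothly to all $(q,c)$ and put $g_c=f(x,K_c\xi)$. By property 2, bounded laminates and their limits satisfy $Xs>0$ on $\Sigma_U$. Write
$$\widehat X=X/(Xs).$$
Then $\widehat g_c\,y=c$, and $\widehat X$ determines $X$ because $Xt=1$. By (4), the normalized average of a family is the mean of $\widehat X_\theta$ with weight $1/(\widehat X_\theta\zeta)$.

A *path* is a bounded laminate $X_r$ with parameter $r\in[0,1]$ whose matrix, for $r$ near $0$, depends neither on $r$ nor on the angles. Let $\mathcal L(\Sigma)$ be the closure of the set of endpoints $X_1$ of paths on $\Sigma$, and define $\mathcal L(\Sigma_U)$ likewise. For a function $\zeta$ on $Q$, define $\mathcal L(\Sigma_U,\zeta)$ using only paths with $X_r\zeta>0$ on $\Sigma_U$ for all $r$.

**Lemma 4.** *Define the mixture of $X$ and $X'$, with phase $\zeta$ and proportion $d$, as their convex combination with weights proportional to $d/(X\zeta)$ and $(1-d)/(X'\zeta)$.*

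*(i) Let $X,X'\in\mathcal L(\Sigma_U,\zeta)$, with $X\zeta>0$ and $X'\zeta>0$, and let $d\in(0,1)$ be constant. Then the mixture lies in $\mathcal L(\Sigma_U,\zeta)$.*

*(ii) Let $X\in\mathcal L(\Sigma_U)$, $X'\in\mathcal L(\Sigma)$ and $\zeta=s$. Let $d:Q\to[0,1]$ be smooth and supported in the interior of $U$. Then the mixture, extended by $X'$, lies in $\mathcal L(\Sigma)$.*

*Proof.* By continuity we may assume that $X$ and $X'$ are endpoints of paths. Run the path of $X'$ backwards, interpolate linearly between the two initial matrices, and then run the path of $X$. Use the angles and phases of both paths; those belonging to one piece act trivially on the others.

After reparametrization this gives a bounded laminate $G_v$, $v\in[0,1]$, with $G_0=X'$ and $G_1=X$. Let $v_0$ be the value at which the first piece ends. We have $G_v\zeta>0$ on $\Sigma_U$, including on the middle piece, because $\dot q$ is affine in $w$.

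In case (i) put $\chi=1$. In case (ii) let $\chi:Q\to[0,1]$ be supported in the interior of $U$ and equal to $1$ on the support of $d$. Take a smooth monotone function $\Theta$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For small $\eta>0$ and $\theta\in[0,1]$, put
$$v(q,\theta)=\chi(q)\Big[\Theta\Big(\frac\theta\eta\Big)-\Theta\Big(\frac{\theta-\eta-(1-2\eta)d(q)}{\eta}\Big)\Big].$$
This is smooth and periodic in $\theta$, and $\zeta$ is a phase for $G_{v(q,\theta)}$.

The bracket equals $1$ on an interval of length $(1-2\eta)d$, and $0$ on one of length $(1-2\eta)(1-d)$. The two transitions contribute $\eta$ times a fixed smooth function to each integral in (4). So the average converges to the mixture as $\eta\to0$.

This average is the endpoint of the path obtained by averaging $G_{(1-r)v_0+rv(q,\theta)}$, reparametrized to be constant near $r=0$. Where $\chi=0$, only the path of $X'$ is used. In case (i), averaging preserves the positivity of the derivative of $\zeta$. ∎

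### 6.2 Prescribing the crossing rate

Let $\mathcal W$ be the closure, on $\Sigma_U$, of the algebra generated by all functions $h$ of $\tau$ and their derivatives $\widehat g_ch$, $c\in A$. By the Weierstrass theorem, any smooth function of finitely many elements of $\mathcal W$ lies in $\mathcal W$. For $c\in A$, put
$$\zeta_c=c^1s-y^1.$$
The field $g_c$ is tangent to the level sets of $\zeta_c$.

**Lemma 5.** *Let $c\in A$ and let $\omega\in\mathcal W$ be positive. There are fields $X_i\in\mathcal L(\Sigma_U,\zeta_c)$ and positive numbers $\mu_i\to0$ such that*
$$X_i\to g_c,\qquad \widehat X_i\zeta_c/\mu_i\to\omega.$$

*Proof.* **Step 1: reduction.** Adding a multiple of $s$ to $h$ makes any generator $\widehat g_{c'}h$ positive. By the Weierstrass theorem and a diagonal argument, we may assume that $\omega$ is a polynomial in $1/D_1,\dots,1/D_l$ whose coefficients are functions of $\tau$, where
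$$D_i=\widehat g_{c_i}h_i>0.$$
List each pair $(c_i,h_i)$ twice, once with the sign $\epsilon_i=1$ and once with $\epsilon_i=-1$.

Choose a smooth loop $\gamma:\mathbb T\to A$ with mean $c$ that equals $c_i$ on an open interval $I_i$, the $I_i$ being disjoint. We can take $\gamma$ arbitrarily close to $c$ outside a set of arbitrarily small measure. Let $\chi_0:[0,1]\to[0,1]$ be smooth, zero near $0$ and equal to $1$ on $[\frac12,1]$. Define $\gamma_r$ and fields $B_r$ by
$$\gamma_r=c+\chi_0(r)(\gamma-c),\qquad \widehat B_r=\int_{\mathbb T}\widehat g_{\gamma_r(\theta)}\,d\theta.$$
Then $\widehat B_r\zeta_c=0$, and $B_1$ is as close to $g_c$ as we wish. It suffices to prove the lemma with $B_1$ in place of $g_c$.

We allow parameters $p$ in any product of $[0,1]$ with a torus, with first coordinate $r$. A *coefficient* is a smooth function of $(\tau,p)$ that vanishes for $r\le r_0$, for some $r_0>\frac12$. A *polynomial* is a polynomial in the $1/D_i$ with such coefficients. Let $\mathbf e_1$ be the first basis vector of $\mathbb R^m$.

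Call $\phi(x,p)$ *realized* if, for all small $\mu>0$, there are bounded laminates $X^\mu$ on $\Sigma_U$, with matrix $K_{c-\mu\mathbf e_1}$ for $r$ near $0$, such that
$$X^\mu\to B_r,\qquad \widehat X^\mu\zeta_c/\mu\to1+\phi\qquad(\mu\to0). \tag{5}$$
By a diagonal argument, limits of realized functions are realized.

We claim that every polynomial is realized. This implies the lemma. Indeed, take $\phi=\chi(r)(\omega-1)$, where $\chi$ is a coefficient with values in $[0,1]$ and $\chi(1)=1$. Since $1+\phi>0$, for small $\mu$ the laminate $X^\mu$ is a path along which $\zeta_c$ increases. Its endpoints have the required limits.

**Step 2: a weighted mean.** Let $D>0$, $\omega_0$ and $b$ be independent of $\theta$. For small $\kappa\neq0$, put
$$\lambda=\sqrt{2/|\kappa|},\qquad\omega_\theta=\omega_0+\lambda b\cos2\pi\theta.$$
Let $\overline\omega$ be the mean of $\omega_\theta$ with weight $1/(D+\kappa\omega_\theta)$. Then $D+\kappa\overline\omega$ is the harmonic mean of $D+\kappa\omega_\theta$. Hence
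$$\overline\omega=\frac{\sqrt{(D+\kappa\omega_0)^2-2|\kappa|b^2}-D}{\kappa}\ \longrightarrow\ \omega_0\mp\frac{b^2}{D}\qquad(\kappa\to0^\pm), \tag{6}$$
with all derivatives.

**Step 3: degree at most one.** If $b$ is a coefficient, there is a coefficient $\chi(r)$ with $\chi b=b$, and then $4b=(b+\chi)^2-(b-\chi)^2$. So a polynomial of degree at most one can be written, with coefficients $b_i$, as
$$\phi=b_0-\sum_{i\geq1}\epsilon_ib_i^2/D_i.$$
Choose smooth $\chi_i$ supported in $I_i$ with $\int\chi_i^2=1$, and fix a small $\kappa>0$. Consider the matrix $K_{\gamma_r(\theta_0)-\mu\Lambda\mathbf e_1}$, where
$$\Lambda=1+b_0+\lambda\sum_{i\geq1}b_i\,\chi_i(\theta_0)\cos2\pi\theta_i.$$
Average first over each $\theta_i$, $i\ge1$, with phase $h_i+\epsilon_i\kappa\,\zeta_{c_i}/\mu$. Then average over $\theta_0$ with phase $s$.

We check the phase conditions. Off the support of $b_i\chi_i$, the family does not depend on $\theta_i$. On that support, $\gamma_r(\theta_0)=c_i$ and the other terms of the sum vanish. There the derivative of the $i$-th phase along the normalized field tends to $D_i+\epsilon_i\kappa\Lambda$ as $\mu\to0$. This is positive for small $\kappa$. So we obtain a bounded laminate $X^\mu$ for small $\mu$.

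After the inner averages, the normalized field tends to $\widehat g_{\gamma_r(\theta_0)}$. The derivative of $y^1$ along it is $\gamma_r^1(\theta_0)-\mu\overline\Lambda+o(\mu)$, where $\overline\Lambda$ is the weighted mean computed in (6). The last average is the ordinary mean over $\theta_0$. Therefore
$$X^\mu\to B_r,\qquad\widehat X^\mu\zeta_c/\mu\to\int_{\mathbb T}\overline\Lambda\,d\theta_0.$$
By (6), this integral tends to $1+\phi$ as $\kappa\to0$. Thus $\phi$ is realized.

**Step 4: higher degree.** Suppose that, with a new parameter $\theta$, the function $\phi+\lambda b\cos2\pi\theta$ is realized for every $\lambda$. Take $\lambda=\sqrt{2/|\kappa|}$ and average the laminates in (5) over $\theta$ with phase $s+\kappa\zeta_c/\mu$. The normalized derivative of this phase tends to
$$1+\kappa(1+\phi+\lambda b\cos2\pi\theta),$$
which is positive for small $|\kappa|$. Formula (6) with $D=1$ now shows that $\phi+b^2$ and $\phi-b^2$ are realized.

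We finish by induction on the degree, for all parameter spaces at once. A monomial of degree at least two is a product of two polynomials of lower degree, hence a difference of their squares after polarization. So a polynomial of degree at least two has the form
$$\phi_0\pm b_1^2\pm\dots\pm b_L^2,$$
with $\phi_0$ and the $b_i$ of lower degree. Use a second induction on $L$. Deleting the last square and replacing $\phi_0$ by $\phi_0+\lambda b_L\cos2\pi\theta$ gives an expression of the same form with $L-1$ squares. That expression is realized, so the preceding paragraph applies. ∎

### 6.3 Proof of the approximation theorem

**Lemma 6.** *Let $c_1,\dots,c_l\in A$ satisfy $c_1^1<\dots<c_l^1$, and let $\alpha_1,\dots,\alpha_l\in\mathcal W$ be positive. The field $G$ defined by $\widehat G=\sum\alpha_i\widehat g_{c_i}/\sum\alpha_i$ lies in $\mathcal L(\Sigma_U)$.*

*Proof.* We show by induction on $l$ that $G\in\mathcal L(\Sigma_U,\zeta_c)$ whenever $c^1>c_l^1$. These sets increase with $c^1$. For $l=1$, use a constant path.

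For $l>1$, let $G'$ be the field formed from the first $l-1$ terms, and put $\zeta=\zeta_{c_l}$. By induction, $G'\in\mathcal L(\Sigma_U,\zeta)$. Moreover
$$\widehat G'\zeta=\frac{\Delta}{\sum_{i<l}\alpha_i},\qquad\text{where }\Delta=\sum_{i<l}\alpha_i(c_l^1-c_i^1)>0.$$
Apply Lemma 5 with $c=c_l$ and $\omega=\Delta/\alpha_l$. By Lemma 4(i), for large $i$ the mixture of $X_i$ and $G'$ with proportion $\mu_i$ lies in $\mathcal L(\Sigma_U,\zeta)$. It is proportional to
$$\frac{\mu_i\widehat X_i}{\widehat X_i\zeta}+\frac{(1-\mu_i)\widehat G'}{\widehat G'\zeta}\ \longrightarrow\ \frac{\widehat g_{c_l}}{\omega}+\frac{\widehat G'}{\widehat G'\zeta}=\frac{\alpha_1\widehat g_{c_1}+\dots+\alpha_l\widehat g_{c_l}}{\Delta}.$$
So the mixtures converge to $G$. ∎

*Proof of Proposition 1.* Let $c_*:\Sigma_U\to A$ have components in $\mathcal W$. The Bernstein polynomials of $c\mapsto\widehat g_c(x)$ on the cube $\overline A$ converge with all derivatives in $(x,c)$. Evaluating them at $c_*(x)$ gives
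$$\widehat g_{c_*(x)}(x)=\lim\sum_i\alpha_i(x)\,\widehat g_{c_i}(x), \tag{7}$$
where the $\alpha_i\in\mathcal W$ are positive and sum to one. After a small perturbation, the nodes $c_i$ lie in $A$ and have distinct first coordinates. By Lemma 6, the field $g_{c_*(x)}(x)$ lies in $\mathcal L(\Sigma_U)$.

Next we check that the components of $\tau_{j+1}$ lie in $\mathcal W$. Since $\xi/\sigma=\pi(\widehat g_0q)/\sigma(\widehat g_0q)$, every function of degree zero lies in $\mathcal W$. If $h$ is a component of $\tau$, then
$$Z_ch=(Z_cs)\,\widehat g_{c'(x)}h,$$
where $c'(x)\in A$ is the slope of $Z_c$. Both $Z_cs$ and $c'$ have degree zero, so (7) gives $Z_ch\in\mathcal W$.

The slope $c_*$ of $X_k$ depends smoothly on $\tau_{j+1}$, and $X_k(x)=g_{c_*(x)}(x)$. Hence $X_k\in\mathcal L(\Sigma_U)$.

It remains to patch. Choose finitely many neighborhoods $U_i$ as above, and functions $d_i:Q\to[0,1]$ supported in their interiors, such that the interiors of the sets $\{d_i=1\}$ cover the projection of $\Sigma$. Start from $f(x,0)\in\mathcal L(\Sigma)$. For each $i$ in turn, use Lemma 4(ii) to mix $X_k$ into the current field with proportion $d_i$. The new field equals $X_k$ where $d_i=1$, and also wherever the previous field did. In the end $X_k\in\mathcal L(\Sigma)$. Since $\Sigma$ was arbitrary, Lemma 3 completes the proof. ∎

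*Proof of Theorem 1.* Let $\Omega'\subset\mathcal O$ be a compact neighborhood of $\Omega$. Each nonempty fiber $\Omega'_q$ has a compact convex hull that avoids $0$. So some covector vanishing on $\mathcal F_q$ is positive on it. By compactness, a local extension vanishing on $\mathcal F$ is positive on the nearby fibers. A partition of unity gives a one-form $\sigma$ with $\Omega'\subset M_+$.

Near $\Omega'$, the constraint $k$ agrees with a constraint $k_*$ of finite order. This follows from the observation after Definition 4 in case (i), and from Lemma 1 in case (ii). Apply Proposition 1 repeatedly to the extended system (3) and use transitivity. We obtain a linear constraint $\ell$ and a diffeomorphism
$$\Psi(x,t,e)=\big(\psi(x),\,t+h_1(x),\,e+h_2(x)\big),$$
$\varepsilon'$-close to the identity, with $\|\Psi^*X_\ell-X_k\|_{C^\nu(\Omega')}<\varepsilon'$. Take $\varepsilon'\le\varepsilon/2$ so small that $\psi^{-1}(\Omega)\subset\Omega'$. Projection to $M$ gives (a).

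Now lift an integral curve $x:[0,T]\to\Omega$ of $X_\ell$ to the extended system. The integral in (b) is the increment of $e$ along the lift. The image of the lift under $\Psi^{-1}$ is an integral curve of $\Psi^*X_\ell$ over $\Omega'$. Along it $|\dot e|<\varepsilon'$, because $X_ke=0$. The integral is therefore at most $\varepsilon'T+2\varepsilon'$, which proves (b). ∎

## 7. Conclusions

We have shown that, for controlled Lagrangian systems, linear virtual nonholonomic constraints approximate every constraint $w=k(x)$ on one-way regions without blind states. On such regions, an exponentially stable cycle designed with a nonlinear constraint can be obtained, up to a small perturbation and with any compact part of its basin, from a distribution and its induced connection. For analytic systems and regions with convex fibers, the two conditions characterize when all constraints can be approximated.

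The result is an existence theorem. The distributions constructed here oscillate on many scales, and we give no bound on the inputs that enforce them. It would be useful to know how accuracy trades against input size. It also remains open which constraints are limits of linear ones on regions that are not one-way, where reversibility forces $k(-x)=-k(x)$ whenever both sides are defined.
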